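# Terminal weight versus prediction horizon in Model Predictive Control with Gated Recurrent Unit models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Model Predictive Control with identity state weight, based on a Gated Recurrent Unit network with $n$ neurons and certified contraction rate $\rho$. Stability is known to hold at every horizon if the squared infinity norm of the terminal error has weight $s\ge n/(1-\rho^2)$. We ask how much horizon is needed to make up for a smaller weight, in the disturbance-free case and for fixed $\rho\in(1/2,1)$. Let $\Delta=n-(1-\rho^2)s$. The horizon from which on all such models are stabilized is one if $\Delta\le1/2$, and has order $n\log\Delta$ once $\Delta$ exceeds a constant depending only on $\rho$. For wide networks, 99% of the known weight thus requires the same worst-case order, $n\log n$, as no terminal cost. The upper bound follows from known arguments. The new lower bound uses a single two-input network with steep reset gates, chosen after the input weight and the terminal radius. On this network the controller can stall at a small nonzero error for every horizon from two up to that order. Linear models with the same rate and only input constraints need a horizon of order at most $\sqrt n\log\Delta$.

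*Keywords:* Nonlinear predictive control; Recurrent neural networks; Incremental stability; Terminal cost; Stabilizing horizon.

## I. Introduction

Model Predictive Control (MPC) usually owes its stability to a terminal cost that bounds the cost still to be paid, or to a long prediction horizon. When the model is a recurrent neural network, both must be sized against the number of neurons, which can be much larger than the order of the plant.

For Gated Recurrent Unit (GRU) networks [1], a condition on the weights that implies Incremental Input-to-State Stability ($\delta$ISS) was obtained in [2]. In [3] this property is used to stabilize MPC by adding to the cost a sufficiently long simulation of the model. Schimperna and Magni [4] avoid a long horizon by using the terminal cost $s\|x-\bar x\|_\infty^2$. For a network with $n$ neurons and contraction rate $\rho$, and for identity state weight, they require

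$$s\ge S:=\frac{n}{1-\rho^2}. \tag{1}$$

Terminal costs that are not Lyapunov functions have a general theory. In [5], [6] a linear program gives stabilizing horizons of order $\gamma\log\gamma$, where $\gamma$ bounds the ratio of optimal cost to stage cost. In [7] this analysis is extended to general terminal costs. The criterion of [5] is tight when the system and the stage cost may be chosen freely under a controllability assumption [5, Theorem 5.3].

This does not settle the case of a GRU. Here the cost is a fixed quadratic, the architecture is prescribed, and the model contracts under every input. Even in the Euclidean norm, it halves any initial difference in $O(\log n)$ steps. One could therefore expect much shorter horizons to suffice.

In this paper we ask how much horizon compensates for a weight below (1). For fixed $\rho\in(1/2,1)$, and without disturbances, the worst-case answer is governed by the *deficit*

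$$\Delta=n-(1-\rho^2)s, \tag{2}$$

which counts the neurons that the terminal cost does not pay for. No horizon requirement arises for $\Delta\le1/2$. Once $\Delta$ exceeds a constant depending on $\rho$, the required horizon has order $n\log\Delta$. Hence (1), as a condition valid at all horizons, is sharp up to an additive constant independent of $n$. Moreover, the GRU structure does not improve the order of the general bound. For input-constrained linear models, in contrast, contraction replaces the factor $n$ by $\sqrt n$.

The main contribution is the lower bound. To our knowledge, no such bound was available for certified GRU models.

### A. Notation and stability definitions

The $j$-th component of a vector $v$ is $v_{(j)}$, $\|v\|$ is its Euclidean norm, and $\|v\|_R^2=v^\top Rv$. The symbol $\|\cdot\|_\infty$ denotes the infinity norm or its induced matrix norm. The element-wise product is $\circ$, the vector of ones is $\mathbf 1$, and $\sigma(t)=1/(1+e^{-t})$.

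An MPC problem may have several minimizers. The following properties must hold for every choice among them.

**Definition 1 (Stability and stalling).** A closed loop is *exponentially stable* at $\bar x$ from a set $\mathcal Z$ if there are $c>0$ and $\lambda\in(0,1)$ such that every trajectory starting in $\mathcal Z$ exists for all $k\ge0$ and satisfies $\|x_k-\bar x\|\le c\lambda^k\|x_0-\bar x\|$. It *stalls* in $\mathcal Z$ if $\mathcal Z$ contains a positively invariant closed $\infty$-norm ball of positive radius that does not contain $\bar x$.

## II. Control algorithm

Let $x_{k+1}=f(x_k,u_k)$ be the model, with $u_k\in\mathcal U=[-1,1]^m$, and let $(\bar x,\bar u)$ be an equilibrium with $\bar u\in\mathcal U$. The output constraints define a closed set of states $\mathcal X_c$. The terminal set is

$$\mathcal X_f=\{x:\|x-\bar x\|_\infty\le\alpha\}\subseteq\mathcal X_c,\qquad \alpha>0.$$

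The case with only input constraints corresponds to $\alpha=\infty$.

**Definition 2 (FHOCP).** Given $N\ge1$, $s\ge0$ and a positive definite matrix $R$, the Finite Horizon Optimal Control Problem at the state $x$ is

$$
\begin{aligned}
\min_{u_0,\dots,u_{N-1}}\ &\sum_{i=0}^{N-1}\left(\|x_i-\bar x\|^2+\|u_i-\bar u\|_R^2\right)+s\|x_N-\bar x\|_\infty^2\\
\text{s.t. }\ &x_0=x,\quad x_{i+1}=f(x_i,u_i),\\
&u_i\in\mathcal U,\quad x_i\in\mathcal X_c\quad(0\le i<N),\qquad x_N\in\mathcal X_f .
\end{aligned} \tag{3}
$$

The controller applies the first input of a global minimizer.

This is the controller of [4] with $Q=I_n$, as in the example of that paper, when the disturbance bound and the initial estimation error bound are zero. The observer is then exact and the constraint tightening vanishes. A stall in this case also rules out the closed-loop ISS property that [4] establishes under (1).

## III. Gated Recurrent Unit model

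### A. Certified networks

The GRU state equation is

$$
\begin{aligned}
f(x,u)&=z\circ x+(\mathbf 1-z)\circ\tanh\big(W_hu+U_h(r\circ x)+b_h\big),\\
z&=\sigma(W_zu+U_zx+b_z),\qquad r=\sigma(W_ru+U_rx+b_r).
\end{aligned}
$$

The set $\mathcal X=[-1,1]^n$ is invariant. The output is affine in $x$ and enters (3) only through the constraints. Define

$$\bar\sigma_z=\sigma(\|[W_z\ U_z\ b_z]\|_\infty),\quad \bar\sigma_r=\sigma(\|[W_r\ U_r\ b_r]\|_\infty),\quad \bar\phi_h=\tanh(\|[W_h\ U_h\ b_h]\|_\infty),$$

$$\nu=\|U_h\|_\infty\left(\tfrac14\|U_r\|_\infty+\bar\sigma_r\right)+\frac{1+\bar\phi_h}{4(1-\bar\sigma_z)}\|U_z\|_\infty .$$

We call the network *certified with rate $\rho$* if $\nu<1$ and $\rho=\bar\sigma_z+(1-\bar\sigma_z)\nu$. Such a rate always lies in $[1/2,1)$.

**Lemma 3 ([4]).** A network certified with rate $\rho$ satisfies

$$\|f(x_a,u)-f(x_b,u)\|_\infty\le\rho\|x_a-x_b\|_\infty$$

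for all $x_a,x_b\in\mathcal X$ and $u\in\mathcal U$.

A pair $(s,N)$ is called *stabilizing* if the closed loop is exponentially stable from $\mathcal X_f\cap\mathcal X$. Stalling refers to the same set. From now on $\rho\in(1/2,1)$ is fixed and $\beta=\rho-1/2$.

### B. Networks that reproduce finite-input systems

The certificate limits the dependence of the network on its state, but it allows the reset gates to depend steeply on the input. This lets a GRU imitate the following systems.

**Definition 4 (Finite-input system).** Let $A=\frac12I+\beta P\in\mathbb R^{n'\times n'}$, where each row of $P$ is a coordinate unit vector. The indices of the $n_L$ nonzero columns of $P$ are called *leaders*.

Let $\mathcal E_1,\mathcal E_2$ be finite alphabets. Each letter $e$ has a drive $d(e)\in\mathbb R^{n'}$ and an integer type $\tau(e)$. Each alphabet contains a null letter, whose drive and type are zero. The system is

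$$\xi_{i+1}=A\xi_i+d_i,\qquad d_i\in\mathcal D=\{d(e_1)+d(e_2):e_1\in\mathcal E_1,\ e_2\in\mathcal E_2,\ \tau(e_1)=\tau(e_2)\},$$

and its cost is

$$J=\sum_{i=0}^{N-1}\|\xi_i\|^2+s\|\xi_N\|_\infty^2. \tag{4}$$

A state $\xi^\circ\ne0$ is a *waiting point* for $(s,N)$ if every minimizer of $J$ from $\xi_0=\xi^\circ$ has $\xi_1=\xi^\circ$.

**Lemma 5.** Consider a finite-input system, and let

$$n\ge n'+2,\qquad n-n_L\ge3(|\mathcal E_1|+|\mathcal E_2|).$$

Take finitely many triples $(N,\mathcal I,\xi^\circ)$, where $N\ge2$, $\mathcal I\subset[0,\infty)$ is a compact interval, and $\xi^\circ$ is a waiting point for $(s,N)$ for all $s\in\mathcal I$.

For every $R$ and $\alpha$ there is a GRU with $n$ neurons and two inputs, certified with rate $\rho$, and an equilibrium of it, for which the MPC stalls at all these pairs $(s,N)$. This holds for every $\mathcal X_c\supseteq\mathcal X_f$.

**Proof:** See Appendix A.

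## IV. MPC design

### A. A sufficient horizon

The next condition is the bound of [7, Theorem 7, eq. (18)], with the parameters $\bar\gamma_{\rm f}=S$ and $\epsilon_{\rm f}=\Delta/s$. We include a short proof that covers the constraints in (3) and the case $s=0$.

**Theorem 6.** For a GRU certified with rate $\rho$, the pair $(s,N)$ is stabilizing if $\Delta\le0$, or if $\Delta>0$ and

$$\theta:=\frac{S\Delta}{s+\Delta}\left(1-\frac1S\right)^{N-1}<1. \tag{5}$$

**Proof:** See Appendix B.

Note that $s+\Delta=S(1-\rho^2\Delta/n)$ and $\Delta\le n$. Hence (5) holds for all $N$ if $0<\Delta<n/(n+\rho^2)$. For any $\Delta>0$ it holds if

$$N>1+S\ln\frac{\Delta}{1-\rho^2}. \tag{6}$$

### B. A matching necessary horizon

**Theorem 7.** For each $\rho\in(1/2,1)$ there is a constant $C=C(\rho)$ with the following property. For every $n\ge C$, every positive definite $R\in\mathbb R^{2\times2}$ and every $\alpha>0$, there is a GRU with $n$ neurons and two inputs, certified with rate $\rho$, and an equilibrium of it, for which the MPC stalls whenever

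$$s\ge0,\qquad N\ge2,\qquad \Delta\ge Ce^{CN/n}. \tag{7}$$

The same network serves for all these pairs $(s,N)$ and all $\mathcal X_c\supseteq\mathcal X_f$.

**Proof:** See Appendix C.

Fourteen neurons of this network hold a countdown clock. Almost all the others stay at equilibrium as long as the input agrees with the clock, so skipping a tick is expensive. When the countdown ends, nearly all neurons are displaced by the same amount, and the terminal cost underprices this state. The controller therefore schedules that event for the last instant of its horizon. To do so it waits one step, and at the next sampling time it makes the same decision.

Indefinite postponement is the familiar failure mechanism of finite-horizon control, as in [5]. The difficulty here is to enforce a countdown of length $n\log\Delta$ in a model that contracts at a fixed rate.

Let $N^\star(n,s)$ be the least $N_0\ge1$ such that $(s,N)$ is stabilizing for every $N\ge N_0$, every GRU with $n$ neurons certified with rate $\rho$, and every choice of equilibrium, $R$, $\alpha$ and $\mathcal X_c$.

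**Corollary 8.** If $\Delta\le1/2$, then $N^\star(n,s)=1$. If $\Delta\ge C^2$, then

$$\frac{n}{2C}\ln\Delta\ \le\ N^\star(n,s)\ \le\ 2+\frac{n}{1-\rho^2}\ln\frac{\Delta}{1-\rho^2}.$$

In particular, $N^\star(n,\vartheta S)=\Theta(n\log n)$ as $n\to\infty$, for fixed $\rho$ and fixed $\vartheta\in[0,1)$.

**Proof:** The first claim and the upper bound follow from Theorem 6. If $\Delta\ge C^2$, the horizon $N=\lfloor n\ln\Delta/(2C)\rfloor$ is at least two, since $n\ge\Delta$ and the constant in (11) exceeds $4$. It satisfies $Ce^{CN/n}\le C\sqrt\Delta\le\Delta$, so Theorem 7 gives $N^\star\ge N+1$. Finally, $s=\vartheta S$ gives $\Delta=(1-\vartheta)n$. $\square$

**Remark 9.** The restriction $N\ge2$ in (7) is necessary. For $N=1$, $s>0$ and $x_0\in\mathcal X_f\cap\mathcal X$, comparison with $\bar u$ shows that the optimum satisfies $\|x_1-\bar x\|_\infty\le\rho\|x_0-\bar x\|_\infty$. For $N=1$ and $s=0$, the optimal input is $\bar u$. Thus stability holds at horizon one, is lost at horizon two, and returns for long horizons.

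**Remark 10.** Theorem 7 is a worst-case statement. The network has large reset-gate input weights, its residual error is small, and $C$ is not optimized. The network also depends on $R$; for a fixed model, a large input penalty can restore stability [7, Remark 4].

### C. Comparison with linear models

**Theorem 11.** Let $f(x,u)=\bar x+A(x-\bar x)+B_u(u-\bar u)$ with $\|A\|_\infty\le\rho$, and let (3) have only the input constraint. Put $q=\lceil\sqrt n/(1-\rho)\rceil$. If $\Delta>0$ and

$$\frac{S\Delta}{s+\Delta}\left(\frac34\right)^{\lfloor (N-1)/q\rfloor}<1,$$

then the closed loop is exponentially stable from $\mathbb R^n$.

**Proof:** See Appendix D.

For fixed $\rho$ and $\Delta\ge2$, a horizon of order $\sqrt n\log\Delta$ therefore suffices for these models. The linearization of a certified GRU at an equilibrium is such a model. A horizon can thus be sufficient for the linearization and still be too short for the network by a factor of order $\sqrt n$.

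## V. Numerical example

Theorem 7 concerns wide networks, but Lemma 5 also applies at the size $n=20$ used in [4]. We take $\rho=0.9$, so that $S\approx105.3$.

Use one leader with state $c$ and 17 other coordinates with common state $\zeta$:

$$c^+=0.9c+d_{(1)},\qquad \zeta^+=0.5\zeta+0.4c+d_{(2)}.$$

The first alphabet has the three drives in the table, all of type zero. The second has only the null letter. Here $\|\xi\|^2=c^2+17\zeta^2$. For $N=2$ and initial state $(1,0)$, enumeration gives the following costs, omitting the common initial term.

| First drive | Next state | Best terminal state | Cost |
|---|---|---|---|
| $(0.1,-0.4)$ | $(1,0)$ | $(0.8,0.8)$ | $1+0.64s$ |
| $(-0.1,0.4)$ | $(0.8,0.8)$ | $(0.72,0.72)$ | $11.52+0.5184s$ |
| $(0,0)$ | $(0.9,0.4)$ | $(0.81,0.56)$ | $3.53+0.6561s$ |

The first row is strictly best for $0\le s\le86$. By Lemma 5, a certified GRU with 20 neurons and two inputs makes the MPC stall at $N=2$ for all these weights.

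By Theorem 6, every $s\ge100.3$ is stabilizing at every horizon. The threshold above which the weight works for all models and horizons therefore lies between $86$ and $100.3$.

## VI. Conclusion

For certified GRU models with fixed rate $\rho\in(1/2,1)$ and identity state weight, the terminal weight of [4] can be lowered only by an amount independent of $n$ if stability is to hold at every horizon. Beyond a constant deficit, the worst-case horizon has order $n\log\Delta$. This order comes from nonlinearity, since input-constrained linear models need at most order $\sqrt n\log\Delta$.

We have not determined the sharp dependence on $\rho$, the behaviour for $1/2<\Delta<C^2$, or whether the lower bound holds with a single input.

## Appendix

### A. Proof of Lemma 5

*Connecting the letters.* A continuous input must pass through values between the letters. We first make these values expensive.

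Pad $P$, the drives and the waiting points with zeros to dimension $n$, and keep $A=\frac12I+\beta P$. Let $\pi,\pi'$ be the unit vectors of two added coordinates. Choose $\bar J$ to exceed by at least one the cost of the zero drive sequence, for all the given triples, all $s\in\mathcal I$ and all $\|\xi_0-\xi^\circ\|_\infty\le1$. Put $H=3\sqrt{\bar J}$.

For $e\in\mathcal E_\iota$, $\iota=1,2$, set

$$\hat d(e)=d(e)+(-1)^\iota H\tau(e)\pi'.$$

Order each alphabet with its null letter first. Join consecutive letters $e,e^+$ by the three segments

$$\hat d(e)\ \to\ \hat d(e)+H\pi\ \to\ \hat d(e^+)+H\pi\ \to\ \hat d(e^+).$$

This gives a polygonal path $\Gamma_\iota$ starting at zero. Let $\Gamma=\Gamma_1+\Gamma_2$, which is compact and contains $\mathcal D$. All its points have nonnegative $\pi$-component.

Call a point of $\Gamma$ *legal* if it is a sum of points $\hat d(e_\iota)+v_\iota\pi\in\Gamma_\iota$ with $v_\iota\in[0,H]$ and $\tau(e_1)=\tau(e_2)$. A legal point has the form $d+v\pi$ with $d\in\mathcal D$ and $v\ge0$, and it remains in $\Gamma$ when $v$ is lowered towards zero. Every other point has a $\pi$- or $\pi'$-component of modulus at least $H$.

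*Nearly optimal sequences.* Fix a triple and let $d^\circ=\xi^\circ-A\xi^\circ$. By finiteness of $\mathcal D^N$ and compactness of $\mathcal I$, there is $\gamma>0$ such that, from $\xi^\circ$ and for all $s\in\mathcal I$, every sequence in $\mathcal D^N$ with $d_0\ne d^\circ$ exceeds the optimal cost by at least $\gamma$.

Choose $\eta\in(0,1]$ with $\eta<\|\xi^\circ\|_\infty$ and $\eta^2\le\gamma$. Take it so small that replacing $\xi^\circ$ by any initial state in

$$\mathcal B=\{\xi:\|\xi-\xi^\circ\|_\infty\le\eta\}$$

changes (4) by at most $\gamma/4$, uniformly over $\Gamma^N\times\mathcal I$.

We claim that, from any $\xi_0\in\mathcal B$, every sequence within $\eta^2/4$ of the minimum over $\Gamma^N$ satisfies

$$\|\xi_1-\xi^\circ\|_\infty\le\max\{\rho,3/4\}\,\eta. \tag{8}$$

Such a sequence costs at most $\bar J$. Hence $\|\xi_i\|_\infty\le\sqrt{\bar J}$ for $i<N$, and $\|d_i\|_\infty\le2\sqrt{\bar J}<H$ for $i\le N-2$. These drives are therefore legal. If the last drive is not legal, then

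$$\|\xi_N\|_\infty\ge H-\sqrt{\bar J}\ge\|A\xi_{N-1}\|_\infty .$$

We may then replace it by zero without increasing the cost. Since $N\ge2$, this does not affect $\xi_1$.

From $\xi^\circ$, deleting the terms $v\pi$ of a legal sequence cannot increase its cost. So if the $\mathcal D$-part of the first drive differed from $d^\circ$, the sequence would exceed the minimum from $\xi_0$ by at least $\gamma/2>\eta^2/4$. Thus $d_0=d^\circ+v\pi$.

All components of $\xi_1-\xi^\circ$ other than the $\pi$-component now have modulus at most $\rho\eta$. The $\pi$-component is $\frac12\pi^\top\xi_0+v\ge-\eta/2$. If it exceeded $3\eta/4$, we could lower $v$ until it equals $\eta/2$. All later $\pi$-components would decrease and stay nonnegative. The cost would fall by at least $5\eta^2/16>\eta^2/4$, which is impossible. This proves (8).

*Definition of the network.* Assign each segment of $\Gamma_1$ and $\Gamma_2$ to a different neuron that is not a leader. The assumption on $n-n_L$ allows this. Let $G\in\mathbb R^{n\times n}$ have the increment of each segment in the column of its neuron, and zeros elsewhere.

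For small $\varepsilon>0$, set $W_z,U_z,b_z,U_r,W_h$ to zero. Then $z=\frac12\mathbf 1$, and $r=r(u)$ depends only on the input. Give the neuron assigned to the $l$-th segment of $\Gamma_\iota$ the reset gate

$$\sigma\big(u_{(\iota)}/\varepsilon^4-l/\varepsilon\big),$$

and give all other neurons the constant gate $\sigma(1/\varepsilon)$. Finally set

$$U_h=\frac{2\beta\,(\beta P+\varepsilon G)}{\bar\sigma_r\|\beta P+\varepsilon G\|_\infty},\qquad b_h=\operatorname{artanh}(\varepsilon)\mathbf 1-\varepsilon U_hr(0).$$

Then $\nu=2\beta<1$, the certified rate is $\frac12+\beta=\rho$, and $(\bar x,\bar u)=(\varepsilon\mathbf 1,0)$ is an equilibrium.

*Passage to the network.* Write $x=\bar x+\varepsilon^2\xi$ and let $\varepsilon\to0$. The scalar multiplying $\beta P+\varepsilon G$ in $U_h$ tends to $2$. Also $P(r(u)-r(0))=0$ and $Gr(0)\to0$. Hence the argument of $\tanh$ is

$$\operatorname{artanh}(\varepsilon)\mathbf 1+2\varepsilon^2\big(\beta P\xi+Gr(u)+o(1)\big),$$

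and therefore

$$\xi^+=A\xi+Gr(u)+o(1), \tag{9}$$

uniformly for $u\in\mathcal U$ and bounded $\xi$.

For each $\iota$, at most one integer $l$ satisfies $|u_{(\iota)}/\varepsilon^3-l|<1/2$. Every other gate of that path is within $e^{-1/(2\varepsilon)}$ of one if $l<u_{(\iota)}/\varepsilon^3$, and of zero otherwise. Thus $Gr(u)$ is uniformly within $o(1)$ of $\Gamma$. Conversely, every point of $\Gamma$ is uniformly within $o(1)$ of some $Gr(u)$ with $\|u\|_\infty\le(n+1)\varepsilon^3$. Such inputs have cost $O(\varepsilon^6)$.

By (9), all $N$-step predictions from $\bar x+\varepsilon^2\mathcal B$ stay within $O(\varepsilon^2)$ of $\bar x$, whatever the inputs. For small $\varepsilon$ they lie in $\mathcal X_f\cap\mathcal X$, so every input sequence is feasible.

Divide the cost in (3) by $\varepsilon^4$. Its minimum is at most the minimum of (4) over $\Gamma^N$, plus $o(1)$. Take any minimizer of (3) and replace each $Gr(u_i)$ by a nearest point of $\Gamma$. Since the input cost is nonnegative, the resulting sequence is within $o(1)$ of optimal for (4). By (8) and (9), the next rescaled state is within

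$$\max\{\rho,3/4\}\,\eta+o(1)\le\eta$$

of $\xi^\circ$. Thus $\bar x+\varepsilon^2\mathcal B$ is invariant, and it does not contain $\bar x$. All estimates are uniform over $\mathcal B\times\mathcal I$. There are finitely many triples, so one $\varepsilon$ serves for all. $\square$

### B. Proof of Theorem 6

We follow the tail argument of [5]–[7] and treat the constraints on a sublevel set, as in [8]. Shift the equilibrium to the origin and let $V$ be the optimal cost. Along an optimal trajectory, let $\ell_i$ be the stage cost and define

$$a_i=\|x_i\|_\infty^2,\qquad T_j=\sum_{i=j}^{N-1}\ell_i+sa_N.$$

By Lemma 3, the zero input sequence is feasible from $\mathcal X_f\cap\mathcal X$. At any horizon it costs at most $\max\{s,S\}\|x\|_\infty^2$. Shifting the optimal sequence and appending a zero input is also feasible, and gives

$$V(x_1)-T_1\le\Delta a_N.$$

If $\Delta\le0$, this yields $V(x_1)\le V(x_0)-a_0$.

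Consider the set $\Omega$ of feasible states in $\mathcal X$ with $V\le\max\{s,S\}\alpha^2$. It contains $\mathcal X_f\cap\mathcal X$. On $\Omega$ we have $a_0\le V(x_0)\le\max\{s,S\}a_0$, because $a_0>\alpha^2$ outside $\mathcal X_f$. This settles the case $\Delta\le0$.

Now let $\Delta>0$, so that $s<S$, and let $0\ne x_0\in\Omega$. Put

$$D=\min\{V(x_1)-T_1,\ \ell_0\}.$$

Then $D+T_j\le T_0\le Sa_0$ for $j\ge1$. Moreover, $D+T_j\le Sa_j$ for $1\le j<N$. If $x_j\in\mathcal X_f$, this follows from the candidate that switches to the zero input at time $j$. Otherwise it follows from $T_0\le S\alpha^2<Sa_j$.

Since $\ell_j\ge a_j$, we obtain $D+T_{j+1}\le(1-1/S)(D+T_j)$. Together with $D\le\Delta a_N$, this gives

$$\frac{s+\Delta}{\Delta}D\le D+T_N\le\left(1-\frac1S\right)^{N-1}Sa_0. \tag{10}$$

Thus $D\le\theta a_0<\ell_0$, so $D=V(x_1)-T_1$. Consequently

$$V(x_1)\le V(x_0)-(1-\theta)a_0\le\left(1-\frac{1-\theta}{S}\right)V(x_0).$$

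At $x_0=0$ the optimal input is zero. Hence $\Omega$ is invariant and the convergence is exponential. $\square$

### C. Proof of Theorem 7

We construct a finite-input system that has a waiting point for every pair in (7), and then apply Lemma 5.

*Constants.* Set

$$
\begin{gathered}
Y_0=\frac{28}{1-\rho^2},\qquad Z=\frac{3\sqrt{Y_0}}{\beta},\qquad \Lambda=3Z,\\
M=\frac{252}{\beta^2}\left(191+\frac4{1-\rho}\right),\qquad C=\max\{222M,\ 30\Lambda^2+16\}.
\end{gathered} \tag{11}
$$

For $n\ge C$, let $b\ge1$ be the integer for which $B=32^b$ satisfies $MB\le n<32MB$. Put $T=(\lfloor b/2\rfloor+1)B$.

*The countdown graph.* The nodes are $0$ and the pairs $(t,a)$, with $1\le t\le T$ and flag $a\in\{0,1\}$. The edges are:

- *wait:* $(t,1)\to(t,1)$;
- *tick:* $(t,a)\to(t-1,0)$, for $t\ge2$;
- *exit:* $(1,a)\to0$;
- *rest:* $0\to0$.

Write

$$t-1=kB+l2^b+j,\qquad 0\le k\le\lfloor b/2\rfloor,\quad 0\le l<16^b,\quad 0\le j<2^b,$$

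and call $k$ the *level*. Let $l_1,\dots,l_b\in\{0,1\}^4$ be the binary forms of the hexadecimal digits of $l$, most significant first. Define

$$\phi(l)=\sum_{m=1}^b2\cdot3^{-m}l_m\in[0,1]^4.$$

If $l$ and $l'$ first differ in digit $m$, then $\|\phi(l)-\phi(l')\|\ge3^{-m}$. This Cantor code makes squared distance control elapsed time, in the spirit of the snowflake embeddings of [9].

Give the nodes the positions

$$p(0)=0,\qquad p(t,a)=\Lambda\big(2^k,\ 3\cdot2^ka,\ 2^k\phi(l),\ 2^{-b}j\big)\in\mathbb R^7,$$

and the costs $\omega(v)=2\|p(v)\|^2$. Then

$$\omega(t,0)\le12\Lambda^24^k,\qquad \omega(t,1)=\omega(t,0)+18\Lambda^24^k\le30\Lambda^22^b. \tag{12}$$

*The gain from skipping.* From each node $v$ there is exactly one walk that never uses a wait edge. Let $W_r(v)$ be the total cost of its first $r$ nodes. For every edge $v\to v'$,

$$W_r(v)\le\omega(v)+W_{r-1}(v'). \tag{13}$$

This is an equality unless the edge is a wait edge. For a wait edge it follows from (12), since no later node costs more than $v$.

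We claim that, for all nodes $v,v'$ and all $r\ge1$,

$$|W_r(v)-W_r(v')|\le160B\,\|p(v)-p(v')\|^2. \tag{14}$$

Let $v\ne v'$, and let $k$ be the largest level involved. If one node is $0$, or the levels or the flags differ, the distance is at least $\Lambda2^{k-1}$. Both values of $W_r$ lie between zero and

$$\sum_{k'\le k}30B\Lambda^24^{k'}\le40B\Lambda^24^k,$$

which gives (14).

Otherwise $v=(t,a)$ and $v'=(t',a)$ have the same level. With $\omega(i,0)=0$ for $i\le0$, we have

$$W_r(t,a)=18\Lambda^24^ka+\sum_{i=t-r+1}^t\omega(i,0).$$

The left side of (14) is therefore at most $12\Lambda^24^k|t-t'|$. There are two cases.

- If $l,l'$ first differ in digit $m$, then $|t-t'|\le16^{1-m}B$ and the distance is at least $\Lambda2^k3^{-m}$. This gives (14) with constant $108B$.
- If $l=l'$, then $|t-t'|\le2^b$ and the distance is at least $\Lambda2^{-b}$. Since $4^k\le2^b$, this gives (14) with constant $12\cdot16^b$.

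These cases also show that every nonzero difference $\delta$ of positions has $\|\delta\|\ge\Lambda3^{-b}$. Hence $B\|\delta\|^2\ge\Lambda^22^b$. By (12), for every node $v$ and every such $\delta$,

$$\omega(v)+1\le31B\|\delta\|^2,\qquad \|p(v)\|\,\|\delta\|\le B\|\delta\|^2. \tag{15}$$

*The finite-input system.* Let $n'=14\lfloor(n-2)/14\rfloor$ and $F=n'/14-1$. Then $n'\ge n-15$ and $2F\ge n/14$.

Take 14 leaders, indexed by $(m,\pm)$ for $m=1,\dots,7$, each with $F$ followers. The row of $P$ of a leader selects that leader, and the row of a follower selects its leader. We use the subspace parametrized by $(g,c,\zeta)\in\mathbb R\times\mathbb R^7\times\mathbb R^7$, in which leader $(m,\pm)$ has value $g\pm c_{(m)}$ and its followers have value $g\pm\zeta_{(m)}$. On this subspace,

$$\|\xi\|^2=n'g^2+2\|c\|^2+2F\|\zeta\|^2,\qquad \|\xi\|_\infty=|g|+\max\{\|c\|_\infty,\|\zeta\|_\infty\},$$

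and $A$ acts as $(g,c,\zeta)\mapsto(\rho g,\rho c,\frac12\zeta+\beta c)$.

Give the edge $v\to v'$ the drive

$$\big(\chi,\ p(v')-\rho p(v),\ -\beta p(v)\big),$$

where $\chi=1$ for exit edges and $\chi=0$ otherwise. The resulting dynamics are

$$g^+=\rho g+\chi,\qquad c^+=p(v')+\rho\big(c-p(v)\big),\qquad \zeta^+=\tfrac12\zeta+\beta\big(c-p(v)\big). \tag{16}$$

The controller may choose any edge at any time; consecutive edges need not form a walk.

To obtain two short alphabets, split a node into its slow part $(k,l,a)$ and its fast part $j$. The node $0$ has slow part $0$ and fast part $0$. Write $(k,l)^-$ for the lexicographic predecessor of $(k,l)$.

| Type | Letters of $\mathcal E_1$ | Letters of $\mathcal E_2$ |
|---|---|---|
| 0 | $0\to0$ and $(0,0,a)\to0$ | $0\to0$ |
| 1 | $(k,l,1)\to(k,l,1)$ | $j\to j$ |
| 2 | $(k,l,a)\to(k,l,0)$ | $j\to j-1$, for $j\ge1$ |
| 3 | $(k,l,a)\to((k,l)^-,0)$, for $(k,l)\ne(0,0)$ | $0\to2^b-1$ |

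Pairs of letters of equal type are exactly the edges of the graph. The slow letter determines $\chi$ and the first six components of the $c$- and $\zeta$-drives. The fast letter determines the seventh components. Each edge drive is thus a sum of two letter drives, as Definition 4 requires. Finally, $|\mathcal E_1|\le5B+1$ and $|\mathcal E_2|\le B$, so

$$3(|\mathcal E_1|+|\mathcal E_2|)\le21B\le n-14.$$

*The candidate waiting point.* Let $(s,N)$ satisfy (7). Since $\Delta\le n$ and $64\ln32<222$,

$$N\le\frac nC\ln\frac nC\le\frac{32MB}{C}(b+1)\ln32\le T.$$

Hence $w=(N-1,1)$ is a node. Its level is at most $N/B\le32MN/n$, so $\omega(w)\le30\Lambda^2e^{CN/n}$. It follows from (7) that

$$\Delta':=n'-(1-\rho^2)s\ge\Delta-15\ge\omega(w)+1. \tag{17}$$

Let $\xi^\circ$ have coordinates $(0,p(w),0)$. Waiting once and then counting down keeps $\zeta=0$ and reaches $(g,c,\zeta)=(1,0,0)$ at time $N$. This costs

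$$J^\circ=\omega(w)+W_N(w)+s.$$

We show that every edge sequence $e_0,\dots,e_{N-1}$ whose first edge is not $w\to w$ costs at least $J^\circ+1$.

*Jumps.* For $i\le N-2$, write $e_i$ as $v_i\to v'_{i+1}$. Set $v'_0=w$ and $v_{N-1}=v'_{N-1}$. For $0\le i\le N-1$, define the jump and the mismatch

$$\delta_i=p(v'_i)-p(v_i),\qquad \mu_i=c_i-p(v_i).$$

Put

$$E=\sum_{i=0}^{N-1}\|\delta_i\|^2,\qquad Y=\sum_{i=0}^{N-1}\|\zeta_i\|^2,\qquad K=n'\sum_{i=0}^{N-1}g_i^2+s\|\xi_N\|_\infty^2,$$

so that

$$J=2\sum_{i=0}^{N-1}\|c_i\|^2+2FY+K.$$

By (16), $\mu_i=\rho\mu_{i-1}+\delta_i$, where $\mu_{-1}=0$ and $\delta_{N-1}=0$. Also $\beta\mu_i=\zeta_{i+1}-\frac12\zeta_i$ for $i\le N-2$. The triangle inequality in $\ell_2$ gives

$$\sqrt E\le\frac3\beta\sqrt Y,\qquad \max_i\|\mu_i\|\le\frac3\beta\sqrt Y. \tag{18}$$

Telescoping (13) and applying (14) at each jump yields

$$\sum_{i=0}^{N-1}\omega(v_i)\ge W_N(w)-160BE.$$

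Furthermore, $2\|c_i\|^2\ge\omega(v_i)-4\|p(v_i)\|\|\mu_i\|$ and $\sum_i\|\mu_i\|\le(1-\rho)^{-1}\sum_i\|\delta_i\|$. With (15), this gives

$$2\sum_{i=0}^{N-1}\|c_i\|^2\ge W_N(w)-\left(160+\frac4{1-\rho}\right)BE. \tag{19}$$

*Early exits.* Suppose $e_i$ is an exit edge for some $i\le N-2$. All drives of $g$ are nonnegative, so $g_{i+1+r}\ge\rho^r$. With $q=N-1-i\ge1$,

$$K\ge n'\sum_{r=0}^{q-1}\rho^{2r}+s\rho^{2q}=s+\Delta'\sum_{r=0}^{q-1}\rho^{2r}\ge s+\Delta'. \tag{20}$$

*Sequences with $E=0$.* The first $N-1$ edges form a walk from $w$ that does not begin by waiting. This walk is unique, and $e_{N-2}$ is an exit edge. By (17), (19) and (20),

$$J\ge W_N(w)+s+\Delta'\ge J^\circ+1.$$

*Sequences with $E>0$.* Now (15) gives $\omega(w)+1\le31BE$. By (18), $B\le n/M$ and the choice of $M$,

$$\left(191+\frac4{1-\rho}\right)BE\le\frac{nY}{28}.$$

Combining these bounds with (19) and $2F\ge n/14$, we get

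$$J\ge W_N(w)+\omega(w)+1+\frac{nY}{28}+K.$$

It remains to prove $nY/28+K\ge s$. This holds if $Y\ge Y_0$, because $nY_0/28=S>s$. It holds by (20) if an exit occurs among the first $N-1$ edges. It also holds if $\|\xi_N\|_\infty\ge1$.

Suppose that none of these three conditions holds. Then (18) gives $\sqrt E<Z$ and $\|\mu_i\|<Z$. The last edge $v\to v'$ is not an exit, since an exit would give $g_N=1$. Let $\mu=c_{N-1}-p(v)$. By (16),

$$|\mu_{(1)}|\le\frac{1+\frac12\sqrt{Y_0}}{\beta}\le Z,\qquad p(v')_{(1)}\le1+Z<\Lambda.$$

Every nonzero node has first position component at least $\Lambda$. Hence $v'=0$, and $v=0$ because the edge is not an exit. Then

$$p(v'_{N-1})_{(1)}=(\mu-\mu_{N-1})_{(1)}\le2Z<\Lambda,$$

so $v'_{N-1}=0$ as well.

Let $i\le N-2$ be the first index with $v'_{i+1}=0$. Then $v'_i\ne0$, while $v_i=0$ because $e_i$ is not an exit. Thus $\|\delta_i\|\ge\Lambda>\sqrt E$, a contradiction.

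In all cases $J\ge J^\circ+1$, so $\xi^\circ$ is a waiting point for $(s,N)$. Only finitely many horizons satisfy (7). For each of them, the admissible weights form a compact interval, and $\xi^\circ$ does not depend on $s$. Lemma 5 completes the proof. $\square$

### D. Proof of Theorem 11

Use the notation of Appendix B, now with $\Omega=\mathbb R^n$. The idea is a cutoff argument: fade the input out gradually instead of switching it off.

Fix $j\ge1$ with $j+q\le N$. Let $\varphi_i$ equal one for $i\le j$, decrease linearly to zero at $i=j+q$, and remain zero afterwards. For the problem at $x_1$, use the inputs $\varphi_{i+1}u_i$, $i=1,\dots,N$. Terms multiplied by a zero coefficient are read as zero. These inputs are admissible because $\mathcal U$ is convex and contains the equilibrium input.

The resulting states are $\varphi_ix_i+e_i$, where $e_i=0$ for $i\le j$ and

$$e_{i+1}=A\big(e_i+(\varphi_i-\varphi_{i+1})x_i\big).$$

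Define $m_j=0$ and $m_{i+1}=\rho\big(m_i+(\varphi_i-\varphi_{i+1})\|x_i\|_\infty\big)$ for all $i\ge j$. Then $\|e_i\|_\infty\le m_i$, and Young's convolution inequality gives

$$n\sum_{i\ge j}m_i^2\le\frac{n\rho^2}{(1-\rho)^2q^2}\,(T_j-T_{j+q})\le T_j-T_{j+q}.$$

The terminal cost of the candidate is at most $Sm_{N+1}^2=n\sum_{i\ge N+1}m_i^2$. Its total cost from time $j$ on is therefore at most

$$2(T_j-T_{j+q})+2n\sum_{i\ge j}m_i^2\le4(T_j-T_{j+q}).$$

Thus $D+T_j\le4(T_j-T_{j+q})$, which is equivalent to

$$D+T_{j+q}\le\tfrac34(D+T_j).$$

Iterating from $j=1$, and using that $T_j$ is nonincreasing, gives (10) with $(1-1/S)^{N-1}$ replaced by $(3/4)^{\lfloor(N-1)/q\rfloor}$. The rest of Appendix B applies unchanged. $\square$
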